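# Paying the Full-Information Price: Two-Sided Bounds for Oblivious Linear Bandits on Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-probability regret bound controls one tail of the player's loss. It does not say that the loss is concentrated. We show that concentration can be added to bandit linear optimization with bounded losses and a known horizon $T$, at the cost of logarithmic factors in the worst-case rate.

For every compact convex set in $\mathbb R^n$ we give one algorithm with two guarantees, each holding with high probability. Against an adaptive adversary, its regret is $\tilde O(n\sqrt T)$. Against an oblivious adversary, its cumulative loss stays within $\tilde O(n\sqrt T)$, *above and below*, of the loss of a deterministic full-information algorithm, Fixed Share. In particular, the regret can be made to have variance $\tilde O(n^2T)$ on every fixed loss sequence.

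Both bounds become $\tilde O(\sqrt{nT\log N})$ when the player competes with $N$ experts, and $\tilde O(\sqrt{nT})$ on the Euclidean ball. On rational polytopes given by a separation oracle we obtain $\tilde O(n^2\sqrt T)$ in polynomial time. For the multiarmed bandit, we show that our fluctuations are nearly the smallest that optimal regret allows, and that the loss of the best arm cannot serve as the center.

## 1 Introduction

The regret of bandit linear optimization is by now well understood, in expectation and in high probability. Much less is known about the *distribution* of the player's loss. Abernethy and Rakhlin [2] motivated their high-probability framework by noting that an algorithm can have the right expected regret and far larger fluctuations. They also examined a tempting argument which asserts that the regret lies within $O(\sqrt T)$ of its mean, and explained why it fails. Their remedy is to bias the loss estimates so that large deviations can only favor the player.

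This controls the upper tail and leaves the question of fluctuations open. Two runs of an algorithm on the same losses may both have small regret and still pay very different amounts, since regret can be negative and of order $T$. Is this unpredictability a necessary cost of exploration? We show that it is not, for any convex decision set.

Earlier results can be compared by (a) the decision set, (b) the rate, (c) efficiency, and (d) whether they control the *mean*, the *upper tail* or *both tails*. Throughout, $\tilde O$ hides factors polylogarithmic in $n$, $T$ and the inverse failure probability.

- Dani et al. [10], Abernethy et al. [1] and Bubeck et al. [7] control the mean on general sets. The optimal rate in the worst case over sets is $n\sqrt T$, up to logarithms.
- Pogodin and Lattimore [19] show that a broad class of Follow the Regularized Leader algorithms with importance-weighted estimates has regret variance $\Omega(T^2)$.
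- Auer et al. [3] control the upper tail on the simplex. Beygelzimer et al. [6] do so for bandits with expert advice.
- Bartlett et al. [5], Abernethy and Rakhlin [2], Lee et al. [15] and Zimmert and Lattimore [21] control the upper tail beyond the simplex. The last paper obtains $\tilde O(n\sqrt T)$ on general sets, and $\tilde O(n^2\sqrt T)$ efficiently. Mayo [18] obtains $\tilde O(\sqrt{nT})$ on the ball.
- In this paper, we match these upper-tail rates against adaptive adversaries. Against oblivious adversaries, we control both tails at the same rates.

The center of concentration is explicit. It is the loss of the Fixed Share algorithm of Herbster and Warmuth [13], run with full information. Our algorithm uses variance bonuses as in [3, 5], in the linear form introduced in [2]. It also uses restarts that are paid for by negative regret, a device familiar from bandit convex optimization [12, 8]. Here the restarts serve a different purpose. Together with a bonus that decays like the reciprocal of the time since the last restart, they keep a confidence interval for the full-information loss narrow during the whole game.

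Section 2 collects the properties of Fixed Share that we need. Section 3 describes bandit feedback and states two lower bounds. Section 4 contains the algorithm and the main result, Theorem 4.1, which assumes a sampling scheme with a linear upper bound on its variance. Section 5 constructs such schemes for the simplex, the sphere and general sets. Theorem 4.1 is proved in Section 6, and the lower bounds in the Appendix.

## 2 Full-Information Algorithms

Let $\mathcal K\subset\mathbb R^n$ be compact and convex, and let $\mathcal U$ be a set of experts. At each time $t=1,\dots,T$:

- Each expert $u\in\mathcal U$ recommends a point $a_t(u)\in\mathcal K$, which the player sees.
- The adversary secretly chooses $f_t$ with $|f_t^\top x|\le1$ for all $x\in\mathcal K$.
- The player chooses $y_t\in\mathcal K$ and pays $f_t^\top y_t$.

Write $\ell_t(u)=f_t^\top a_t(u)$, and $\ell_J(u)=\sum_{t\in J}\ell_t(u)$ for an interval of rounds $J$. The player's cumulative loss and regret are
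$$C_t=\sum_{s\le t}f_s^\top y_s,\qquad R_t(u)=C_t-\ell_{[1,t]}(u).$$
The adversary is *oblivious* if the sequence $(a_t,f_t)$ is fixed in advance. It is *adaptive* if $(a_t,f_t)$ may depend on earlier rounds.

We treat two classes of experts. Each comes with a prior $\nu$ and a complexity $\kappa$.

- **Static experts.** Here $\mathcal U=\mathcal K$ and $a_t(u)=u$, which is ordinary online linear optimization. The prior is uniform on $\mathcal K$ within its affine hull, and $\kappa=1+n\log(4nT)$.
- **Finitely many experts.** Here $|\mathcal U|=N$ and the advice is arbitrary. The prior is uniform and $\kappa=\log N$. This case includes contextual problems with $N$ policies.

### 2.1 Fixed Share

Write $\langle p,h\rangle=\int h\,dp$.

> **Algorithm 1: Fixed Share**, started at time $\tau$ on functions $h_\tau,h_{\tau+1},\dots$
>
> Input: $\eta>0$. Set $p_\tau=\nu$ and
> $$p_{t+1}=\Big(1-\frac1T\Big)\frac{e^{-\eta h_t}\,p_t}{\langle p_t,e^{-\eta h_t}\rangle}+\frac1T\,\nu .$$

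A player who sees $f_t$ after each round can run Algorithm 1 from time $1$ with $h=\ell$, and play $\int a_t\,dp_t$. This player is deterministic. Its cumulative loss is
$$F_t=\sum_{s\le t}\langle p_s,\ell_s\rangle .$$

Following Vovk [20], we view Fixed Share as exponential weighting over paths. Let $U_1\sim\nu$. At each later time, let $U_t$ be *refreshed* by an independent draw from $\nu$ with probability $1/T$, and equal $U_{t-1}$ otherwise. For an interval $J$ define the potential
$$\Phi_J(h)=-\frac1\eta\log\mathbb E_U\exp\Big(-\eta\sum_{t\in J}h_t(U_t)\Big),\qquad \Phi_\emptyset=0 .$$
Let $P_{J,h}$ be the law of the path reweighted by $\exp(-\eta\sum_{t\in J}h_t(U_t))$. By induction, $p_t$ is the law of $U_t$ under $P_{[\tau,t-1],h}$. Hence
$$\Phi_{[\tau,t]}(h)-\Phi_{[\tau,t-1]}(h)=-\eta^{-1}\log\langle p_t,e^{-\eta h_t}\rangle. \tag{1}$$
Put $\Lambda_t=\Phi_{[1,t]}(\ell)$. Applying Jensen's inequality and Hoeffding's lemma to (1) gives
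$$0\le F_t-\Lambda_t\le\eta T/2,\qquad|\Lambda_t-\Lambda_{t-1}|\le1 . \tag{2}$$

The potential is increasing in $h$. Jensen's inequality also gives, for bounded functions $w_t$ of any sign,
$$\Phi_J(h+w)\le\Phi_J(h)+\mathbb E_{P_{J,h}}\sum_{t\in J}w_t(U_t). \tag{3}$$

### 2.2 The Potential Is Almost Additive

With finitely many experts, call every sequence $h$ *admissible*. With static experts, call $h$ admissible if each $h_t$ is affine and $\eta|h_t|\le2n$. In this subsection, $\lambda$ is any number with $\eta\lambda\ge\max\{\kappa+1,\log T\}$.

**Lemma 2.1.** *Let $h$ be admissible and write $h_J=\sum_{t\in J}h_t$. For every interval $J$ and every $u\in\mathcal U$,*
$$e^{-\eta h_J(u)}\le e^{\kappa}\langle\nu,e^{-\eta h_J}\rangle, \tag{4}$$
$$\Phi_J(h)\le h_J(u)+\lambda . \tag{5}$$
*If $J$ immediately follows the interval $I$, then*
$$|\Phi_{I\cup J}(h)-\Phi_I(h)-\Phi_J(h)|\le\lambda. \tag{6}$$

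*Proof.* For finitely many experts, (4) is immediate. For static experts, $\eta h_J$ is affine and varies by at most $4nT$ over $\mathcal K$. It is therefore at most $\eta h_J(u)+1$ on the set $u+(\mathcal K-u)/(4nT)$, whose measure is at least $(4nT)^{-n}$. This gives (4).

The path has no refresh after the first round of $J$ with probability at least $(1-1/T)^{T-1}\ge1/e$. Together with (4), this gives (5).

For (6), let $I=[\tau,t-1]$, and let $p$ be the law of $U_t$ under $P_{I,h}$. Condition on the last refresh time $s\in(\tau,t]$, taking $s=\tau$ if there is none. This writes $p$ as a mixture of densities proportional to $e^{-\eta h_{[s,t-1]}}$ with respect to $\nu$. Each of them is at most $e^\kappa$, by (4). The component $s=t$ is $\nu$ itself and has weight $1/T$. Thus $1/T\le dp/d\nu\le e^\kappa$.

Let $\zeta(u)=\mathbb E_U[\exp(-\eta\sum_{s\in J}h_s(U_s))\mid U_t=u]$. By the Markov property,
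$$\Phi_{I\cup J}(h)-\Phi_I(h)=-\eta^{-1}\log\langle p,\zeta\rangle,\qquad\Phi_J(h)=-\eta^{-1}\log\langle\nu,\zeta\rangle .$$
The bounds on $dp/d\nu$ now give (6). ∎

The reweighted law of the path on an interval depends on losses that arrive later. The next lemma bounds averages under this law using only the interval itself.

**Lemma 2.2.** *Let $J\subseteq[1,t]$ be an interval, and let $h$ and $h-w$ be admissible. Then*
$$\mathbb E_{P_{[1,t],h}}\sum_{s\in J}w_s(U_s)\le\Phi_J(h)-\Phi_J(h-w)+4\lambda .$$

*Proof.* Let $h'$ equal $h-w$ on $J$ and $h$ elsewhere. By (3), the left side is at most $\Phi_{[1,t]}(h)-\Phi_{[1,t]}(h')$. Split each of these two potentials into the parts before, during and after $J$. By (6), each splitting costs at most $2\lambda$. The parts before and after $J$ cancel. ∎

## 3 Bandit Feedback

From now on the player observes only $f_t^\top y_t$. As in [2], a *sampling scheme* takes a target point $x\in\mathcal K$ and supplies three things:

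- a distribution for the point $y\in\mathcal K$ to be played;
- an estimate $\tilde f$, computed from the random draw and the observed value $f^\top y$;
- an affine function $g\ge0$ on $\mathcal K$, known before the draw, which bounds the variance of the estimate.

Two lower bounds indicate what kind of concentration to aim for. Both concern the multiarmed bandit, where the player must choose a vertex of the simplex and $f_t\in[0,1]^n$. In both, we assume that $\max_u\mathbb ER_T(u)\le R$ on every fixed loss sequence.

**Proposition 3.1.** *Let $n=2$, $R\ge1$, and let $T$ be even. On some fixed loss sequence,*
$$\mathbb E\,\big|\max_uR_T(u)\big|\ge\frac{T}{70\sqrt R}-\sqrt T .$$

Thus a player with regret $\tilde O(\sqrt T)$ is sometimes about $T^{3/4}$ away from the loss of the best arm. Concentration at scale $\sqrt T$ needs a different center.

**Proposition 3.2.** *Let $n\ge2$ and $R\le T/36$. On some fixed loss sequence,*
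$$\sqrt{\operatorname{Var}C_T}\ \ge\ \frac{T}{12\,(1+16R/n)} .$$

For $R=\tilde O(\sqrt{nT})$, this forces fluctuations of order $\sqrt{nT}$, up to logarithms.

## 4 Two-Sided High Probability Bounds

Fix $\delta\in(0,1)$ and a number $d\ge1$, which will measure the variance of the sampling scheme. Set
$$L=\kappa+\log\frac{6T^2}{\delta},\qquad\eta=\sqrt{\frac L{dT}},\qquad\lambda=\sqrt{dTL},\qquad H=1+\log T .$$
Then $\lambda=L/\eta=\eta dT$. We assume $T\ge16dL$. Otherwise the bounds below exceed $2T$, and every player satisfies them. Under this assumption,
$$\eta d\le1/4,\qquad4\le\lambda\le T/4,\qquad H\ge2 .$$

The algorithm works in epochs. It keeps a mildly optimistic loss estimate $m_t$ and a strongly optimistic one, $o_t$. It also uses a fixed point $x_0\in\mathcal K$, specified in condition (D) below. Write $M_t=\Phi_{[1,t]}(m)$.

> **Algorithm 2.** Set $\tau=1$. At each time $t=1,\dots,T$:
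>
> 1. Let $q_t$ be the distribution of Algorithm 1 started at time $\tau$ on $o_\tau,\dots,o_{t-1}$. Let $x_t=\int a_t\,dq_t$.
> 2. If $C_{t-1}<M_{t-1}$, call the round *idle* and set $z_t=x_0$. Otherwise call it *active* and set $z_t=x_t$.
> 3. Run the sampling scheme with target $z_t$. Play $y_t$ and obtain $\tilde f_t$ and $g_t$.
> 4. With $k=t-\tau+1$, set
> $$v_t(u)=g_t(a_t(u)),\qquad m_t(u)=\tilde f_t^\top a_t(u)-\eta v_t(u),$$
> $$\beta_t=\frac{\lambda}{dH(k+\lambda)},\qquad o_t=m_t-\beta_tv_t .$$
> 5. If $\Phi_{[\tau,t]}(m)-\Phi_{[\tau,t]}(o)>18\lambda$, *close* the epoch $[\tau,t]$ and set $\tau=t+1$.
>
> The comparisons in steps 2 and 5 may be evaluated with an additive error of at most $1$.

**Theorem 4.1.** *Suppose that the sampling scheme satisfies the following for every target $x\in\mathcal K$, every permitted loss vector $f$ and every $u\in\mathcal K$.*

- **(A)** $|f^\top(\mathbb Ey-x)|\le\eta d$.
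- **(B)** $\mathbb E\exp\big(\pm\eta(\tilde f-f)^\top u\big)\le\exp\big(\eta^2g(u)\big)$.
- **(C)** $g(x)\le d$ *and* $g(u)\le d/\eta$.
- **(D)** *For one particular target $x_0$, we have $g\le d$ on all of $\mathcal K$.*
- **(E)** $\eta|\tilde f^\top u|\le n$.

*Suppose also that some expert $u_0$ always recommends $x_0$. Then, with probability at least $1-\delta$, Algorithm 2 satisfies the following for all $t\le T$.*

*(i) Against any adaptive adversary, $R_t(u)\le37\lambda$ for all $u\in\mathcal U$.*

*(ii) If the adversary is oblivious, then*
$$F_t-125H\lambda\ \le\ C_t\ \le\ F_t+34\lambda,$$
*where $F_t$ is the loss of full-information Fixed Share with rate $\eta$.*

**Remark 4.1.** For an oblivious adversary, $F_T$ and $\ell_{[1,T]}(u)$ are not random. Taking $\delta=1/T$ gives, for every $u$,
$$\operatorname{Var}R_T(u)\le\mathbb E(C_T-F_T)^2\le(125H\lambda)^2+4T=O\big(dT(\kappa+\log T)\log^2T\big).$$

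**Remark 4.2.** With static experts, $u_0=x_0$ is always available. With finitely many experts, we add $u_0$ to the class if necessary, and $F_t$ then refers to the enlarged class.

**Remark 4.3.** Conditions (B) and (E) hold whenever
$$\mathbb E\tilde f=f,\qquad\eta|\tilde f^\top u|\le1,\qquad\mathbb E(\tilde f^\top u)^2\le g(u). \tag{7}$$
This follows from $e^z\le1+z+z^2$ for $|z|\le1$. So $g$ is a linear upper bound on the variance, as in condition (D) of [2, Theorem 4.1].

### 4.1 A Proof Sketch

It is easy to lose on purpose. Fixed Share competes with $x_0$ on every interval, so a player who is ahead of it can wait at $x_0$ without pulling much further ahead. The difficulty is to know whether one is ahead.

The estimates $m$ and $m+2\eta v$ give a confidence interval for $\Lambda_t$. By (3), its width is essentially at most $2\eta$ times the total variance $\sum_sv_s(U_s)$, averaged over reweighted paths. These paths are weighted in hindsight. They favor experts that were about to become good, which may be exactly the experts that the player was neglecting. This can happen many times in one game.

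Step 5 detects such neglect. While its test does not fire, Lemma 2.2 bounds the average bonus $\sum_s\beta_sv_s(U_s)$ collected in the epoch by $O(\lambda)$, whatever happens afterwards. In an epoch $J$ the coefficient $\beta_s$ is at least of order $\lambda/(dH|J|)$. The variance in the epoch is therefore $O(dH|J|)$. This is *proportional to the length of the epoch*, so the total is $O(dHT)$ however many epochs there are.

Each restart costs $O(\lambda)$, and there may be about $T/\lambda$ of them. However, the loss of the points $x_t$ is bounded by the strongly optimistic potential. When the test fires, that potential lies $18\lambda$ below the mildly optimistic one. These points have then outperformed Fixed Share by enough to pay for the restart.

## 5 Applications of Theorem 4.1

### 5.1 Example 1: The simplex and contextual bandits

Let $\mathcal K$ be the simplex, $d=2n$ and $\gamma=n\eta$. We use the scheme of [3, 2].

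- **Sampling of $y$:** play $e_i$ with probability $p_i=(1-\gamma)x_i+\gamma/n$.
- **Construction of $\tilde f$:** set $\tilde f=f_ie_i/p_i$ when $y=e_i$.
- **Construction of $g$:** set $g(u)=\sum_iu_i/p_i$.

Since $p_i\ge\eta$, the conditions (7) hold and $g\le1/\eta$. Also $g(x)\le n/(1-\gamma)\le d$, and the bias in (A) is at most $2\gamma=\eta d$. For the uniform target $x_0$ we have $g=n$.

With $N$ policies, the regret is therefore $O(\sqrt{nT\log(NT/\delta)})$, and the two-sided bound is larger by a factor $O(\log T)$. Each round takes $O(nN)$ operations. The regret bound matches the lower bound $\Omega(\sqrt{nT\log(N/n)})$ of [9] up to logarithms. For the plain multiarmed bandit, Proposition 3.2 shows that the fluctuations are nearly optimal as well.

The proof of Theorem 4.1 does not use how $\tilde f$ was obtained, so richer feedback can be exploited. Suppose that playing an arm also reveals the losses of its neighbors in a fixed undirected graph with independence number $\alpha$. Let $x_0$ be uniform on a maximal independent set, and sample from $p=(1-\alpha\eta)x+\alpha\eta\,x_0$. Arm $i$ is then observed with probability $P_i\ge\eta$. Set $\tilde f_i=f_i/P_i$ for observed arms, $\tilde f_i=0$ for the others, and $g(u)=\sum_iu_i/P_i$. The inequality $\sum_ip_i/P_i\le\alpha$ of [17] shows that $d=2\alpha$ works.

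### 5.2 Example 2: The Euclidean sphere

Let $\mathcal K$ be the unit ball. We show that the constant $d=34$ works. The scheme is a variant of those in [2, 7, 18]. Let $e=x/\|x\|$, or any unit vector if $x=0$. Let
$$\rho=\max\{4\eta,\ (1-\|x\|)/2\}\le1/2 .$$

- **Sampling of $y$:** with probability $\rho$, play a uniformly random unit vector. Otherwise play $\pm e$, with the signs weighted so that $\mathbb Ey=\min\{\|x\|,1-\rho\}\,e$.
- **Construction of $\tilde f$:** in the first case set $\tilde f=\frac n\rho(f^\top y)(I-ee^\top)y$. In the second set $\tilde f=(f^\top y)y/(1-\rho)$.
- **Construction of $g$:** set $g(u)=2+8(1-e^\top u)/\rho$.

The estimate is unbiased and $\|\mathbb Ey-x\|\le4\eta$, which gives (A). We have $g(x)\le18$ and $g\le2+4/\eta$, which gives (C). For $x_0=0$ we have $\rho=1/2$ and $g\le34$, which gives (D). Condition (E) follows from $\rho\ge4\eta$.

For (B), let $X=\pm\eta\tilde f^\top u$ and $u_\perp=(I-ee^\top)u$. The case $y=\pm e$ contributes at most $2\eta^2$ to $\mathbb E(e^X-1-X)$. For a uniformly random unit vector $y$, the Cauchy–Schwarz inequality gives
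$$\mathbb E\,|n(f^\top y)(u_\perp^\top y)|^j\le\|u_\perp\|^jn^j\,\mathbb Ey_1^{2j}\le\|u_\perp\|^j(2j-1)!!\le\|u_\perp\|^j2^{j-1}j! .$$
So the other case contributes at most
$$\frac\rho2\sum_{j\ge2}\Big(\frac{2\eta\|u_\perp\|}\rho\Big)^j\le\frac{4\eta^2\|u_\perp\|^2}\rho .$$
Since $\|u_\perp\|^2\le1-(e^\top u)^2\le2(1-e^\top u)$, we get $\mathbb Ee^X\le1+\mathbb EX+\eta^2g(u)$. This implies (B).

**Corollary 5.1.** *On the Euclidean ball with static experts, the conclusions of Theorem 4.1 hold with $\lambda=O\big(\sqrt{T(n\log(nT)+\log(1/\delta))}\big)$.*

### 5.3 Example 3: Arbitrary convex sets

In [2], linear variance bounds were constructed one set at a time. A design argument in the style of Kiefer and Wolfowitz [14] gives one for every set.

**Lemma 5.2.** *Every compact convex $\mathcal K\subset\mathbb R^n$ has a sampling scheme satisfying (A)–(E) with $d=4n$.*

*Proof.* We may assume that $\mathcal K$ spans $\mathbb R^n$. Write $\Sigma(\pi)=\mathbb E_\pi yy^\top$. The Kiefer–Wolfowitz theorem gives a distribution $\pi_0$ on $\mathcal K$ with $u^\top\Sigma(\pi_0)^{-1}u\le n$ for all $u\in\mathcal K$. Let $x_0$ be its mean. For the target $x_0$, sample from $\pi_0$ and take $\tilde f=\Sigma(\pi_0)^{-1}y\,(f^\top y)$ and $g=n$. All five conditions hold for this target.

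For any other target $x$, let $\gamma=n\eta\le1/16$ and $x'=(1-\gamma)x+\gamma c$, where $c$ is the centroid of $\mathcal K$. Among distributions on $\mathcal K$ with mean $x'$, choose $\pi$ to maximize $\log\det\Sigma$, where
$$\Sigma=(1-\gamma)\Sigma(\pi)+\gamma\Sigma(\pi_0).$$
The maximum exists by compactness. Sample $y$ from $(1-\gamma)\pi+\gamma\pi_0$, and set $\tilde f=\Sigma^{-1}y\,(f^\top y)$.

Let $\phi(u)=u^\top\Sigma^{-1}u$. The estimate is unbiased, and $\mathbb E(\tilde f^\top u)^2\le\phi(u)$. Since $\phi\le n/\gamma$ on $\mathcal K$, we have $|\tilde f^\top u|\le1/\eta$. The bias in (A) is at most $4\gamma=\eta d$.

It remains to find $g$. For every distribution $\pi'$ with mean $x'$, first-order optimality of $\pi$ gives
$$\mathbb E_{\pi'}\phi\le\mathbb E_\pi\phi\le\frac{\operatorname{tr}(\Sigma^{-1}\Sigma)}{1-\gamma}=\frac n{1-\gamma}.$$
Thus the concave envelope of $\phi$ on $\mathcal K$ is at most $n/(1-\gamma)$ at $x'$. The point $x'$ is in the relative interior of $\mathcal K$, so the envelope has a supporting affine function $g$ there. Then $g\ge\phi\ge0$ on $\mathcal K$, which completes (7), and
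$$(1-\gamma)g(x)+\gamma g(c)=g(x')\le n/(1-\gamma).$$
In particular $g(x)\le d$.

Finally, the centroid has the classical property that $c-(u-c)/n\in\mathcal K$ for all $u\in\mathcal K$. Since $g$ is nonnegative at this point,
$$g(u)\le(n+1)g(c)\le\frac{n+1}{\eta(1-\gamma)}\le\frac d\eta .\qquad∎$$

**Corollary 5.3.** *On every compact convex set in $\mathbb R^n$, the conclusions of Theorem 4.1 hold with*

- $\lambda=O\big(\sqrt{nT\,(n\log(nT)+\log(1/\delta))}\big)$ *for static experts;*
- $\lambda=O\big(\sqrt{nT\log(NT/\delta)}\big)$ *for $N$ experts.*

The first rate is optimal up to logarithms in the worst case over sets, even if only the expected regret has to be bounded [10].

### 5.4 Example 4: A polynomial-time scheme

The design in Lemma 5.2 need not be easy to compute. We can replace it by barycentric spanners, at the cost of a larger $d$.

**Corollary 5.4.** *Let $\mathcal K$ be a full-dimensional rational polytope, given by a separation oracle and a bound on the bit size of its facets. With static experts, the conclusions of Theorem 4.1 can be achieved with probability $1-2\delta$ and $\lambda=\tilde O(n^2\sqrt T)$. The number of arithmetic operations and oracle calls is polynomial in $n$, $T$, $1/\delta$ and the bit size.*

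We use three known facts.

1. If a compact set spans $\mathbb R^k$, then polynomially many linear optimizations over it find a *spanner*: $k$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$ [4].
2. Separation and linear optimization are polynomially equivalent for such polytopes. Consequently one can also optimize over their intersections and polars [11].
3. A log-concave function on such a polytope can be integrated to relative error $\varepsilon$, and sampled to total variation error $\varepsilon$, in randomized time polynomial in the input size and $1/\varepsilon$ [16].

*Proof.* Let $k=n+1$, $S=\lceil\log_2T\rceil$ and $d=128Sk^3$. Let $\gamma$ be a power of two in $[\eta d/8,\eta d/4]$. Since $\eta d\ge\sqrt{d/T}$, we have $2k/\gamma\le T\le2^S$. By a spanner of a subset of $\mathcal K$ we mean a spanner of its image under $u\mapsto(1,u)$. We always use $\tilde f=\Sigma^{-1}y\,(f^\top y)$ with $\Sigma=\mathbb Eyy^\top$, and we write $\phi(u)=u^\top\Sigma^{-1}u$.

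*The target $x_0$.* Let $x_0$ be the average of a spanner of $\mathcal K$. Sampling uniformly from this spanner gives $\phi\le4k^2$, so we take $g=4k^2$. Note also that every affine $\psi\ge0$ on $\mathcal K$ satisfies $\psi\le2k\psi(x_0)$ on $\mathcal K$.

*Other targets.* Given $x$, let $\hat x\in\mathcal K$ be any rational point with $\hat x-x\in\eta(\mathcal K-\mathcal K)$. Put $x'=(1-\gamma)\hat x+\gamma x_0$, an interior point. Let $\mathcal P$ be the set of affine functions that are nonnegative on $\mathcal K$ and equal to $1$ at $x'$. It is an affine copy of the polar of $\mathcal K-x'$. On $\mathcal K$ define
$$r(u)=\max_{\psi\in\mathcal P}\psi(u)\in[1,\,2k/\gamma].$$
Let $\psi_1,\dots,\psi_k$ be a spanner of $\mathcal P$, and let $G=2\sum_i\psi_i$. Then $r\le G\le4k^2/\gamma$ on $\mathcal K$, and $G(x')=2k$.

For $j=1,\dots,S$, let $\mathcal K_j=\{u\in\mathcal K:r(u)\le2^j\}$. A point lies in $\mathcal K$ exactly when every $\psi\in\mathcal P$ is nonnegative there. Hence $b\in\mathcal K$ belongs to $\mathcal K_j$ exactly when
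$$b^{(j)}=\frac{x'-2^{-j}b}{1-2^{-j}}\in\mathcal K .$$
So $\mathcal K_j$ is the intersection of $\mathcal K$ with an affine image of $\mathcal K$, and it contains a neighborhood of $x'$. Compute a spanner of each $\mathcal K_j$.

To sample, choose $j$ uniformly, and choose $b$ uniformly from the spanner of $\mathcal K_j$. Play $b$ with probability $2^{-j}$, and $b^{(j)}$ otherwise. The mean is $x'$, so the bias in (A) is at most $2\gamma+2\eta\le\eta d$.

For each $j$ we have $\Sigma\succeq\frac{2^{-j}}{Sk}\sum_bbb^\top$, where $b$ ranges over the spanner of $\mathcal K_j$. By Cauchy–Schwarz, $\phi\le4Sk^22^j$ on $\mathcal K_j$. Taking the smallest $j$ with $u\in\mathcal K_j$ gives
$$\phi(u)\le8Sk^2r(u)\le16Sk^3/\gamma\le1/\eta .$$
Therefore (7) holds with $g=8Sk^2G$. Moreover $g\le2k/\eta$ on $\mathcal K$, and
$$g(x)\le g(\hat x)+2k\le32Sk^3+2k\le d .$$
This proves (C).

*Running Algorithm 2.* The functions $m_t$ and $o_t$ are affine. Conditioning on the last refresh time gives a recursion with positive terms for each potential. Its coefficients are $O(T^2)$ integrals of log-linear functions over $\mathcal K$. Likewise, $q_t$ is a mixture of at most $T$ log-linear densities, with weights given by the same recursion.

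By fact 3, with inverse-polynomial accuracy we can evaluate both comparisons to within $1$, and find a valid $\hat x$ for the target $x_t$. Repetition makes the total failure probability at most $\delta$. Theorem 4.1 applies to the algorithm in which every failed computation is replaced by a correct one. The two algorithms coincide with probability at least $1-\delta$. ∎

Three questions remain open here. We do not obtain the rate of Corollary 5.3 in polynomial time. We do not know whether the fluctuations in Corollary 5.3 can be made polynomially smaller than the regret. We also do not know whether, against adaptive adversaries on general sets, the loss can be kept this close to some fixed function of the realized loss sequence.

## 6 Proofs

Let $\mathbb E_t$ condition on everything determined before $y_t$ is drawn, including $a_t$ and $f_t$. We begin with some consequences of the definitions.

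Since $g_t$ is affine, $\langle q_t,v_t\rangle=g_t(x_t)$. This is at most $d$, by (C) on active rounds and by (D) on idle rounds. Using (C) and the formula for $\beta_t$, we have
$$\langle q_t,v_t\rangle\le d,\qquad\eta^2v_t\le\tfrac14,\qquad\eta\beta_tv_t\le\tfrac12 . \tag{8}$$
For an interval $J$ within one epoch,
$$\sum_{t\in J}\beta_td\le\frac\lambda H\sum_{k\le T}\frac1k\le\lambda. \tag{9}$$
By (8) and (E), the sequences $\ell$, $m$, $o$ and $\ell-m$ are admissible. Finally, (B) says that for every $u$,
$$\mathbb E_t\,e^{\eta(m_t-\ell_t)(u)}\le1,\qquad\mathbb E_t\,e^{-\eta(m_t+2\eta v_t-\ell_t)(u)}\le1 . \tag{10}$$

The first lemma contains all the probabilistic estimates.

**Lemma 6.1.** *With probability at least $1-\delta$, the following hold for every interval $J\subseteq[1,T]$.*

*(a) $\big|\sum_{t\in J}f_t^\top(y_t-z_t)\big|\le3\lambda$.*

*(b) $\Phi_J(m)\le\ell_J(u)+3\lambda$ for all $u\in\mathcal U$.*

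*(c) If $J$ lies within one epoch, then $\sum_{t\in J}f_t^\top x_t\le\Phi_J(o)+12\lambda$.*

*(d) If the adversary is oblivious, then $\Phi_J(m)-\lambda\le\Phi_J(\ell)\le\Phi_J(m+2\eta v)+\lambda$.*

*Proof.* For each fixed $J$ we exclude at most six events, each of probability at most $e^{-L}$. There are at most $T^2$ intervals, and $6T^2e^{-L}\le\delta$.

(a) Each loss lies in $[-1,1]$. By the Hoeffding–Azuma inequality, outside two excluded events,
$$\Big|\sum_{t\in J}f_t^\top(y_t-\mathbb E_ty_t)\Big|\le\sqrt{2TL}\le2\lambda .$$
By (A), replacing $\mathbb E_ty_t$ by $z_t$ changes the sum by at most $\eta dT=\lambda$.

(b) By (10), the variable $\langle\nu,e^{\eta(m_J-\ell_J)}\rangle$ has expectation at most $1$. By Markov's inequality it is at most $e^L$, outside one excluded event. Then (4), applied to $\ell-m$, gives for all $u$
$$m_J(u)-\ell_J(u)\le(L+\kappa)/\eta\le2\lambda .$$
Now apply (5) to $m$.

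(c) Let $\mu_t=-\eta^{-1}\log\langle q_t,e^{-\eta o_t}\rangle$. By (10), $\mathbb E_te^{-\eta o_t(u)}\le e^{A+B}$, where
$$A=-\eta\ell_t(u),\qquad B=\eta(2\eta+\beta_t)v_t(u).$$
We have $|A|\le\eta\le1/4$, and $0\le B\le1$ by (8). Hence
$$e^{A+B}=e^A+e^A(e^B-1)\le1+A+\eta^2+3B .$$
Average over $q_t$, using $\langle q_t,\ell_t\rangle=f_t^\top x_t$, (8) and $d\ge1$:
$$\mathbb E_te^{-\eta\mu_t}\le\exp\big(-\eta f_t^\top x_t+7\eta^2d+3\eta\beta_td\big).$$
Iterating this bound over $J$ and applying Markov's inequality gives, outside one excluded event,
$$\sum_{t\in J}f_t^\top x_t\le\sum_{t\in J}(\mu_t+3\beta_td)+8\lambda .$$
Suppose that $J=[s,s']$ lies in an epoch that starts at $\tau$. By (1) and (6),
$$\sum_{t\in J}\mu_t=\Phi_{[\tau,s']}(o)-\Phi_{[\tau,s-1]}(o)\le\Phi_J(o)+\lambda .$$
Together with (9), this gives (c).

(d) The adversary is oblivious, so the path law $P=P_{J,\ell}$ is not random. Apply (10) along each fixed path and integrate over $P$. This shows that
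$$X=\mathbb E_P\exp\Big(\eta\sum_{t\in J}(m_t-\ell_t)(U_t)\Big),\qquad Y=\mathbb E_P\exp\Big(-\eta\sum_{t\in J}(m_t+2\eta v_t-\ell_t)(U_t)\Big)$$
have expectation at most $1$. Outside two excluded events, both are at most $e^L$. By (3) and Jensen's inequality,
$$\Phi_J(m)-\Phi_J(\ell)\le\eta^{-1}\log X\le\lambda .$$
By the definition of the potential, $\Phi_J(\ell)-\Phi_J(m+2\eta v)=\eta^{-1}\log Y\le\lambda$. ∎

For the rest of the section we work on the event of Lemma 6.1. The next lemma shows that restarts pay for themselves.

**Lemma 6.2.** *Every closed epoch has length at least $\lambda$. For every interval $I$ and every $u\in\mathcal U$,*
$$\sum_{t\in I}f_t^\top x_t\le\ell_I(u)+30\lambda. \tag{11}$$
*If the adversary is oblivious, then also*
$$\sum_{t\in I}f_t^\top x_t\le\Phi_I(\ell)+28\lambda. \tag{12}$$

*Proof.* We always have $\Phi_J(o)\le\Phi_J(m)$, since $o\le m$. If $J$ is a closed epoch, then $\Phi_J(o)\le\Phi_J(m)-17\lambda$, even allowing for the error in step 5. Let $\chi_J$ be $1$ if $J$ is a closed epoch and $0$ otherwise. For $J$ within one epoch, parts (c) and (b) of Lemma 6.1 give
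$$\sum_{t\in J}f_t^\top x_t\le\Phi_J(m)+(12-17\chi_J)\lambda\le\ell_J(u)+(15-17\chi_J)\lambda. \tag{13}$$
For a closed epoch, the right side is $\ell_J(u)-2\lambda$. Losses lie in $[-1,1]$, so $|J|\ge\lambda$.

Now cut $I$ at the epoch boundaries. All pieces except possibly the first and the last are closed epochs. Summing (13) over the pieces gives (11).

For (12), combine the first inequality in (13) with $\Phi_J(m)\le\Phi_J(\ell)+\lambda$ from Lemma 6.1(d). By (6), joining the pieces costs at most $\lambda$ per piece. Hence
$$\sum_{t\in I}f_t^\top x_t\le\Phi_I(\ell)+\sum_J(14-17\chi_J)\lambda\le\Phi_I(\ell)+28\lambda .\qquad∎$$

The last ingredient is that the confidence interval stays narrow.

**Lemma 6.3.** *For every $t\le T$,*
$$\Phi_{[1,t]}(m+2\eta v)-M_t\le117H\lambda .$$
*Consequently, if the adversary is oblivious,*
$$\Lambda_t-118H\lambda\le M_t\le\Lambda_t+\lambda. \tag{14}$$

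*Proof.* Cut $[1,t]$ at the epoch boundaries, and let $J=[\tau,s]$ be one of the pieces. It is an initial segment of an epoch. The interval $J'=[\tau,s-1]$ is either empty or did not trigger step 5. In both cases $\Phi_{J'}(m)-\Phi_{J'}(o)\le19\lambda$. By (8),
$$\Phi_{\{s\}}(m)-\Phi_{\{s\}}(o)\le\sup_u\beta_sv_s(u)\le\lambda .$$
Applying (6) to both $m$ and $o$, we get $\Phi_J(m)-\Phi_J(o)\le22\lambda$.

Let $P=P_{[1,t],m}$. Lemma 2.2, with $h=m$ and $w=\beta v$, gives
$$\mathbb E_P\sum_{j\in J}\beta_jv_j(U_j)\le26\lambda .$$
On $J$ we have $\beta_j\ge\lambda/\big(dH(|J|+\lambda)\big)$, and $v_j\ge0$. Therefore
$$\mathbb E_P\sum_{j\in J}v_j(U_j)\le26\,dH\,(|J|+\lambda).$$
Every piece but the last has length at least $\lambda$, by Lemma 6.2. Hence $\sum_J(|J|+\lambda)\le2T+\lambda\le9T/4$. By (3),
$$\Phi_{[1,t]}(m+2\eta v)-M_t\le2\eta\,\mathbb E_P\sum_{j\le t}v_j(U_j)\le117\,H\eta dT=117H\lambda .$$
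Lemma 6.1(d) now gives (14). ∎

**Proof of Theorem 4.1.** Fix $t$.

*Upper bounds.* If no round up to $t$ is idle, both upper bounds follow at once from Lemma 6.1(a), Lemma 6.2 and (2). Otherwise let $s\le t$ be the last idle round, and put $I=[s+1,t]$. Step 2 gives $C_{s-1}\le M_{s-1}+1$, and all rounds of $I$ are active. By Lemma 6.1(a),
$$C_t\le M_{s-1}+2+\sum_{j\in I}f_j^\top x_j+3\lambda. \tag{15}$$

For (i), bound $M_{s-1}$ by Lemma 6.1(b) and the sum by (11). Since $\ell_s(u)\ge-1$,
$$C_t\le\ell_{[1,t]}(u)+36\lambda+3\le\ell_{[1,t]}(u)+37\lambda .$$

Now let the adversary be oblivious. By (14) and (2), $M_{s-1}\le\Lambda_s+\lambda+1$. By (12) and (6), the sum in (15) is at most $\Lambda_t-\Lambda_s+29\lambda$. Hence
$$C_t\le\Lambda_t+33\lambda+3\le F_t+34\lambda .$$

*Lower bound.* Let $s\le t$ be the last active round, and put $I=[s+1,t]$. Step 2 gives $C_{s-1}\ge M_{s-1}-1$. By (14) and (2),
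$$C_s\ge\Lambda_s-118H\lambda-3 .$$
If there is no active round, take $s=0$, and this inequality holds trivially. All rounds of $I$ are idle, so their target is $x_0$, the advice of $u_0$. By Lemma 6.1(a), (5) and (6),
$$C_t-C_s\ge\ell_I(u_0)-3\lambda\ge\Phi_I(\ell)-4\lambda\ge\Lambda_t-\Lambda_s-5\lambda .$$
Add the last two inequalities, and use $\Lambda_t\ge F_t-\lambda/2$ from (2). This gives $C_t\ge F_t-125H\lambda$. ∎

## A Lower Bounds

**Proof of Proposition 3.1.** This is a standard two-point argument. Arm 1 always has loss $1/2$. Arm 2 has independent Bernoulli$(\theta)$ losses in the first half of the game and loss $0$ afterwards. We compare $\theta=3/4$ with $\theta=3/4+\varepsilon$, where $\varepsilon=1/(8\sqrt R)$.

Let $N_2$ be the expected number of pulls of arm 2 in the first half when $\theta=3/4$. If both arms instead had loss $1/2$ in the second half, the expected regret to arm 1 would be $N_2/4$. Hence $N_2\le4R$.

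The relative entropy between the two laws of the player's observations is at most $N_2\cdot\frac{64}7\varepsilon^2\le\frac47$. By Pinsker's inequality, the two values of $C_T$ can be coupled so that they agree with probability at least $0.46$. So for one of the two values of $\theta$,
$$\mathbb E\,|C_T-\theta T/2|\ge0.46\,\varepsilon T/4\ge T/(70\sqrt R).$$
Arm 2 is always a best arm, and its total loss has mean $\theta T/2$ and standard deviation at most $\sqrt T$. The claimed bound therefore holds on average over the loss sequence, and hence for some fixed sequence. ∎

**Proof of Proposition 3.2.** Let $D$ be the supremum of the standard deviation of $C_T$ over fixed sequences. In the *base* sequence, arm 1 always has loss $1/2$ and all other arms have loss $1$. The other arms are then pulled at most $2R$ times in expectation. So some arm $i\ne1$ has pull probabilities $p_t$ with $\sum_tp_t\le2R/(n-1)$.

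Call a round *light* if $p_t\le1/4$. At most $8R$ rounds are not light. Divide $[1,T]$ greedily into $k$ consecutive blocks, so that the sum of $p_t$ over the light rounds of a block is at most $1/2$, and is at least $1/4$ except possibly in the last block. Then $k\le1+16R/n$.

For $j=0,\dots,k$, form the sequence $\sigma_j$ from the base sequence by setting the loss of arm $i$ to $0$ on all light rounds after block $j$. On $\sigma_k$ we have $C_T\ge T/2$. On $\sigma_0$, arm $i$ has total loss at most $8R$, so $\mathbb EC_T\le9R\le T/4$.

Run the player on $\sigma_{j-1}$ and $\sigma_j$ with the same random choices, and call the total losses $X$ and $Y$. The two sequences differ only at arm $i$ on the light rounds of block $j$. Also, $\sigma_j$ agrees with the base sequence through the end of that block. Hence the event $E=\{X=Y\}$ has probability at least $1/2$. It follows that
$$|\mathbb EX-\mathbb EY|\sqrt{\Pr(E)}=\big\|\big((X-\mathbb EX)-(Y-\mathbb EY)\big)\mathbf 1_E\big\|_{L^2}\le2D .$$
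Summing over $j$ gives $T/4\le2\sqrt2\,Dk$, which proves the claim. ∎

## References

[1] J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.

[2] J. Abernethy and A. Rakhlin. Beating the adaptive bandit with high probability. Technical Report UCB/EECS-2009-10, University of California, Berkeley, 2009.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[4] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

[5] P. L. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, and A. Tewari. High-probability regret bounds for bandit online linear optimization. In *COLT*, 2008.

[6] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

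[7] S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*, 2012.

[8] S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

[9] Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

[10] V. Dani, T. Hayes, and S. Kakade. The price of bandit information for online optimization. In *Advances in Neural Information Processing Systems 20*, 2008.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.

[13] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

[14] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

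[15] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In *NeurIPS*, 2020.

[16] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *FOCS*, 2006.

[17] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. In *NIPS*, 2011.

[18] J. J. Mayo. Curvature-matched exploration: High-probability $\tilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.

[19] R. Pogodin and T. Lattimore. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. In *UAI*, 2019.

[20] V. Vovk. Derandomizing stochastic prediction strategies. *Machine Learning*, 35(3):247–282, 1999.

[21] J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In *COLT*, 2022.
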